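# Bisparse Blind Deconvolution with the Best Possible Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bisparse blind deconvolution, an $s$-sparse filter $h\in\mathbb K^\mu$ and a $\sigma$-sparse message $b\in\mathbb K^n$ are to be recovered from $h*(Qb)$. Known guarantees draw the encoder $Q$ at random. We ask what the best encoder can achieve. Put $L=\sigma\log(en/\sigma)$. We show that uniformly stable recovery requires $\mu\gtrsim s(L+L^{0.7}(\log s)^{0.3})$, for every encoder and every decoder. We also show that the stability threshold of a Gaussian encoder has exact order $s(L+\log s)$. Hence the product of the sparsities is unavoidable, and the rate $\mu\asymp sL$ is attainable if and only if $L\gtrsim\log s$.

## 1 Introduction

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. A sender maps a $\sigma$-sparse message $b\in\mathbb K^n$ to a codeword $Qb\in\mathbb K^\mu$. The receiver observes its circular convolution with an unknown $s$-sparse filter $h$. The observation depends only on the *bisparse* tensor $h\otimes b$, through the linear map
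$$\mathcal C(h\otimes b)=h*(Qb).$$
Throughout, $n\ge2$, $1\le\sigma\le n$, $1\le s\le\mu$ and $L=\sigma\log(en/\sigma)$.

### 1.1 Hierarchical sparsity

A tensor $\sum_k e_k\otimes w_k$ is *$(s,\sigma)$-sparse* if it has at most $s$ nonzero blocks $w_k$, all of them $\sigma$-sparse. The *HiRIP constant* $\delta_{(s,\sigma)}(\mathcal C)$ is the maximum of $|\|\mathcal Cw\|^2-1|$ over such tensors of norm one. A small HiRIP constant guarantees recovery by the HiHTP algorithm [2]. For Gaussian $Q$, Flinth, Roth and Wunder [1] give the sufficient condition
$$\mu\gtrsim s\log(s)^2\log(\mu)\log(\mu n)+s\sigma\log n. \tag{1}$$

This exceeds two benchmarks. A bisparse tensor has only about $s+\sigma$ degrees of freedom. An unstructured Gaussian operator with $\mu$ rows has the HiRIP once $\mu\gtrsim s\log(e\mu/s)+sL$, that is, once $\mu\gtrsim sL$. Since the system designer chooses $Q$, it is natural to ask: *can a well-chosen encoder reach either benchmark?*

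### 1.2 Stable encoders

We measure an encoder without reference to an algorithm.

**Definition 1.** Scale $Q\neq0$ so that $\max\|Qb\|=1$ over $\sigma$-sparse unit vectors. Then $\kappa(Q)\in[1,\infty]$ is the least $\kappa$ such that
$$\|w-w'\|\le\kappa\|\mathcal Cw-\mathcal Cw'\|\qquad\text{for all bisparse }w,w'.$$

Given $\mathcal Cw+e$, least squares over the bisparse tensors recovers $w$ with error at most $2\kappa(Q)\|e\|$. Conversely, if some decoder always has error at most $\tau\|e\|$, then $\kappa(Q)\le\tau$. Moreover,
$$\delta_{(2s,2\sigma)}(\mathcal C)\le\delta_0<1\quad\Longrightarrow\quad\kappa(Q)^2\le\frac{1+\delta_0}{1-\delta_0}. \tag{2}$$

### 1.3 The main result

**Main Result.** *Fix $\kappa\ge5$. Let $\mu_*$ be the least $\mu$ for which some $Q\in\mathbb K^{\mu,n}$ has $\kappa(Q)\le\kappa$. Then*
$$s\big(L+L^{0.7}(\log s)^{0.3}\big)\ \lesssim_\kappa\ \mu_*\ \lesssim\ s(L+\log s).$$
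*In particular, along any sequence of parameters, $\mu_*=O(sL)$ if and only if $\log s=O(L)$.*

So the product $s\sigma$ is always needed, and the second benchmark is reached exactly when the message is rich enough.

**Remark 1.** When $L=o(\log s)$, we do not determine the exact order of $\mu_*$. We also do not claim that the least squares decoder is efficient.

### 1.4 Outline of the paper

Section 2 reviews earlier work, and Section 3 states the results formally. Sections 4 and 5 prove the lower bounds and the upper bound.

**Notation.** We identify $[\mu]$ with $\mathbb Z/\mu\mathbb Z$ and put $\chi_\omega(k)=e^{2\pi\mathrm i\omega k/\mu}$. The norm $\|\cdot\|$ is Euclidean. For functions of $k$, the norms $\|\cdot\|_{L^p}$ and the pairing $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure. We write $\hat u(\omega)=\langle u,\chi_\omega\rangle$ and $\check f=f^\vee=\sum_\omega f(\omega)\chi_\omega$, so that $\|\check f\|_{L^2}=\|f\|$. With $q_\omega=\sum_k\overline{\chi_\omega(k)}Q_{k,\cdot}\in\mathbb C^n$ and the bilinear dot product,
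$$\widehat{h*Qb}(\omega)=\hat h(\omega)\,q_\omega\cdot b,\qquad \frac1\mu\sum_\omega|q_\omega\cdot b|^2=\|Qb\|^2. \tag{3}$$
Constants $C,c>0$ are absolute unless a subscript indicates otherwise.

## 2 Literature Review

**Blind deconvolution.** If both factors are sparse in generic dictionaries, of the order of $s+\sigma$ samples give injectivity [4, 5], without a dimension-free stability constant. Stable recovery near this rate is known for random dictionaries under a spectral flatness assumption [6]. Choudhary and Mitra [7] exhibit ambiguities for uncoded signals that are sparse in the standard basis.

For the present model, the closest guarantee is (1), which rests on the chaos estimates of [3]. Section 2 of [1] suggests that a bisparse restricted isometry property should hold for blind deconvolution with $(s+\sigma)\,\mathrm{polylog}(\mu,n)$ samples. Theorem 1 rules this out for filters that are sparse in the standard basis.

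**Obstructions.** Dirac combs force a logarithmic factor in *random* Fourier sampling [8]. For *arbitrary* subsets of the Walsh system, an argument of Bourgain, presented in [9, Appendix], finds a large coset by repeatedly intersecting a set with its translates. This is also the mechanism of the Hilbert–Szemerédi cube lemma, and we use it below. A cyclic group need not have proper nontrivial subgroups, so we work with Riesz products over cubes.

**Upper bounds.** Counting approximations of a spectrum, one amplitude level at a time, goes back to work of Bourgain and of Haviv and Regev [10]. Burstein, Iosevich and Krause [11] control all levels with one descent potential. Our Lemma 11 and our weighted accounting follow their method.

When a constant fraction of the frequencies is sampled, [11] reaches sparsity $\mu/(\log\mu\log\log\mu)$. Our dichotomy requires removing the iterated logarithm. Green [12] found a similar gain for cyclic groups over $\mathbb Z_2^d$, in the clique number of random Cayley graphs, using Freiman dimension. We combine that idea with the isotropic position of Barthe and Forster [13, 14], applied to short linear relations as in [15].

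**Conclusion.** We know of no earlier work that determines the optimal stable rate over all encoders, or the stability threshold of the Gaussian one.

## 3 Bisparse blind deconvolution with an arbitrary encoder

**Theorem 1.** *Every $Q\in\mathbb K^{\mu,n}$ with $\kappa(Q)\le\kappa$ satisfies*
$$\mu\ge c_\kappa\, sL\max\{1,(\log\mu/L)^{0.3}\}.$$

The case $n=2$, $\sigma=1$ says that any two codewords can be nearly confused by filters with $O(\mu/(\log\mu)^{0.3})$ taps. In particular, no concatenation of two circulant matrices has the restricted isometry property of order proportional to $\mu$.

**Theorem 2.** *Let $Q$ have independent centered Gaussian entries of variance $1/\mu$, circularly symmetric if $\mathbb K=\mathbb C$.*

*(i) If $\mu\ge Cs(L+\log s)$, then $\kappa(Q)\le5$ with probability at least $1-Ce^{-c\mu/s}$.*

*(ii) For fixed $\kappa$, if $\mu\le c_\kappa s(L+\log s)$, then $\kappa(Q)>\kappa$ with probability tending to one as $\mu\to\infty$.*

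Theorems 1 and 2(i) imply the Main Result. By (2), Theorem 1 also limits the HiRIP. The HiRIP meets one further obstruction.

**Proposition 3.** *Let $t=\min\{\sigma,\lfloor\frac14\log s\rfloor\}\ge1$. Every $Q$ with $\delta_{(s,\sigma)}(\mathcal C)\le\delta_0<1$ satisfies $\mu\gtrsim_{\delta_0}st\log t$.*

For $\sigma=n=\lceil\log s\rceil$ we thus have $\mu_*\asymp s\log s$, whereas the HiRIP needs $\mu\gtrsim s\log s\log\log s$ for every encoder. Theorem 2(i) therefore cannot be derived from a HiRIP bound.

### 3.1 Deconvolution and demixing

The multi-user operator of [1] is $\mathcal M(\sum_pe_p\otimes w_p)=\sum_pd^p\otimes\mathcal C_p(w_p)$. Here $d^p\in\mathbb K^M$, and $M$ counts antennas or time slots.

**Corollary 4.** *If $\mathcal M$ has restricted isometry constant at most $\delta_0<1$ on the tensors $e_p\otimes w$ with $(2s,2\sigma)$-sparse $w$, then the bound of Theorem 1 holds with a constant depending only on $\delta_0$, however large $M$ is.*

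*Proof.* We have $\|\mathcal M(e_p\otimes w)\|=\|d^p\|\|\mathcal C_pw\|$. Apply (2) to $\|d^p\|\mathcal C_p$. ∎

## 4 Proofs of the lower bounds

Theorem 1 is proved in three steps. We first replace sparsity by a bound on the $L^1$ norm. We then find many frequency windows on which one fixed combination of two codewords is small. Finally, we arrange such windows in a cube.

In Sections 4.1–4.3, $Q$ is scaled as in Definition 1 and $\kappa(Q)\le\kappa$. A *test vector* is a vector $z=\alpha b+\alpha'b'$, where $b,b'$ are real $\sigma$-sparse unit vectors with $|b\cdot b'|\le\frac12$, and $\alpha,\alpha'\in\mathbb C$ satisfy $|\alpha|^2+|\alpha'|^2=1$. Note that $\|z\|^2\ge\frac12$ and $\|Qz\|^2\le2$.

### 4.1 Sparsification by Maurey's method

**Lemma 5.** *Let $z$ be a test vector. If $F\ne0$ satisfies $\|F*Qz\|_{L^2}\le\|F\|_{L^2}/(2\kappa)$, then*
$$\frac\mu s\ge\frac{\|F\|_{L^2}^2}{8\kappa^2\|F\|_{L^1}^2}.$$

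*Proof.* Every $s$-sparse $h\in\mathbb C^\mu$ satisfies $\|h\|^2\le2\kappa^2\|h*Qz\|^2$. Indeed, $h\otimes z$ is a difference of two bisparse tensors. If $\mathbb K=\mathbb R$, the same is true of its real and imaginary parts.

Draw $k_1,\dots,k_s$ independently with probabilities proportional to $|F|$, and put
$$h=\frac{\mu\|F\|_{L^1}}s\sum_l\frac{F(k_l)}{|F(k_l)|}e_{k_l}.$$
Then $\mathbb Eh=F$. Adding the variances of the independent terms gives
$$\|F\|_{L^2}^2\le\mathbb E\|h\|_{L^2}^2\le2\kappa^2\Big(\|F*Qz\|_{L^2}^2+\frac{2\mu}s\|F\|_{L^1}^2\Big).$$
Rearranging proves the claim. ∎

### 4.2 Quiet windows

For $2K-1\le\mu$, the Fejér kernel $P_K=\sum_{|j|<K}(1-|j|/K)\chi_j$ has $\|P_K\|_{L^1}=1$ and $\frac23K\le\|P_K\|_{L^2}^2\le K$. The *window* at $\omega$ is $\{\omega+j:|j|<K\}$.

**Lemma 6.** *There are an integer $K\asymp_\kappa L$ with $2K-1\le\mu$, a test vector $z$, and a set $\Omega\subseteq[\mu]$ of density at least $e^{-C_\kappa L}$ such that*
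$$\|(\chi_\omega P_K)*Qz\|_{L^2}\le\|P_K\|_{L^2}/(2\kappa)\qquad(\omega\in\Omega).$$

*Proof.* There is a set $\mathcal B$ of $R\ge2$ real $\sigma$-sparse unit vectors, with $\log R\asymp L$, whose pairwise inner products have modulus at most $\frac12$. For bounded $L$, take two basis vectors. Otherwise, form $\sigma$ disjoint groups of $\lfloor n/\sigma\rfloor$ coordinates, and put an entry $\pm\sigma^{-1/2}$ with random sign and position in each group. Two independent such vectors violate the condition with probability at most
$$\min\{2e^{-\sigma/8},\,2^\sigma\lfloor n/\sigma\rfloor^{-\sigma/2}\}\le2e^{-cL},$$
so a union bound gives $\mathcal B$.

Suppose first that $R\le2(9\kappa)^4$. Take $K=1$ and fix distinct $b,b'\in\mathcal B$. By (3), at least half of all $\omega$ satisfy $|q_\omega\cdot b|^2+|q_\omega\cdot b'|^2\le4$. Fix a $1/(4\kappa)$-net of the unit sphere of $\mathbb C^2$ with at most $(9\kappa)^4$ points. For each such $\omega$, some $(\alpha,\alpha')$ in the net gives $|q_\omega\cdot z|\le1/(2\kappa)$. Choose the most frequent one.

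Otherwise, let $K\geq1$ be maximal with $2(9\kappa)^{4K}<R$. The vectors $Qb$, $b\in\mathcal B$, are $1/\kappa$-separated in the unit ball. Hence $R\le(3\kappa)^{2\mu}$ and $2K\le\mu$. Put
$$y_{\omega,b}=\|P_K\|_{L^2}^{-1}\big(\hat P_K(j)\,q_{\omega+j}\cdot b\big)_{|j|<K}.$$
The average of $\|y_{\omega,b}\|^2$ is at most one. So, for at least half of all $\omega$, at least $R/2$ of these vectors have norm at most $2$. By volume comparison, two of them, belonging to $b$ and $b'$, are within distance $1/(2\kappa)$. Take the most frequent pair and $z=(b-b')/\sqrt2$. The resulting set $\Omega$ has density at least $1/(2R^2)$. ∎

### 4.3 Cubes of windows

**Lemma 7.** *Let $\Omega\subseteq[\mu]$ have density at least $\alpha$, where $(\alpha/2)^{2^d}\mu\ge C4^dK$. There are $\omega_0,a_1,\dots,a_d$ such that the $2^d$ points $\omega_0+\sum_{i\in I}a_i$, $I\subseteq\{1,\dots,d\}$, lie in $\Omega$, their windows are disjoint, and*
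$$F=\chi_{\omega_0}P_K\prod_{i=1}^d(1+\chi_{a_i})\quad\text{satisfies}\quad\|F\|_{L^1}\le2^{0.35d}.$$

*Proof.* The mean of $|1+e^{\mathrm ix}|$ is $4/\pi<2^{0.35}$. Fix a real trigonometric polynomial $\sum_{|l|\le l_0}p_le^{\mathrm ilx}\ge|1+e^{\mathrm ix}|$ and a number $\gamma>0$ with $p_0+\gamma\sum_{l\ne0}|p_l|\le2^{0.35}$.

Start with $F_0=P_K$ and $\Omega_0=\Omega$. We choose $a_1,a_2,\dots$ in turn, setting $F_i=F_{i-1}(1+\chi_{a_i})$ and $\Omega_i=\Omega_{i-1}\cap(\Omega_{i-1}-a_i)$. After $i$ steps, call $a$ *bad* if

- the union of the $2^i$ windows of $F_i$ meets its translate by $a$, or
- $|\widehat{|F_i|}(la)|>\gamma\|F_i\|_{L^1}$ for some $0<|l|\le l_0$.

We have $\|F_i\|_{L^1}\ge\hat F_i(0)=1$ and $\|F_i\|_{L^2}^2\le2^iK$. An equation $la=\omega$ has at most $|l|$ solutions. By Parseval's identity, at most $C4^iK$ values of $a$ are therefore bad. For every other $a$, the polynomial majorant gives $\|F_i(1+\chi_a)\|_{L^1}\le2^{0.35}\|F_i\|_{L^1}$.

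Now $\sum_a|\Omega_i\cap(\Omega_i-a)|=|\Omega_i|^2$. As long as there are at most $|\Omega_i|/2$ bad values, some good $a_{i+1}$ gives $|\Omega_{i+1}|\ge|\Omega_i|^2/(2\mu)$. Inductively $|\Omega_i|\ge2(\alpha/2)^{2^i}\mu$, so the hypothesis allows $d$ steps. Take any $\omega_0\in\Omega_d$. ∎

### 4.4 Conclusion

*Proof of Theorem 1.* Lemmas 5 and 6, with $F=\chi_\omega P_K$, give $\mu\gtrsim_\kappa sL$. We may thus assume that $\log\mu/L$ exceeds a large constant depending on $\kappa$.

Choose $d$ with $2^d\asymp_\kappa\log\mu/L$ and $(e^{-C_\kappa L}/2)^{2^d}\ge\mu^{-1/2}$. Since $4^dK\lesssim_\kappa\log^2\mu$, Lemma 7 applies. Its function $F$ is a sum of $2^d$ functions $\chi_\omega P_K$, with $\omega\in\Omega$ and disjoint spectra. So $F$ satisfies the hypothesis of Lemma 5, and
$$\mu/s\gtrsim_\kappa 2^dK/2^{0.7d}\asymp_\kappa L(\log\mu/L)^{0.3}.\qquad∎$$

*Proof of Theorem 2(ii).* The first entries of the vectors $q_\omega$, $0<\omega<\mu/2$, are independent standard complex Gaussians. Take $K=\lfloor c_\kappa\log\mu\rfloor$. On a given window in this range, they all have modulus at most $1/(4\kappa)$ with probability at least $\mu^{-1/2}$. There are at least $c\mu/K$ disjoint windows.

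With probability tending to one, some window therefore has this property, and also $\|Qe_1\|\ge\frac12$. If $\kappa(Q)\le\kappa$, rescaling $Q$ and applying Lemma 5 with $z=e_1$ gives $\mu\gtrsim_\kappa s\log\mu$. Theorem 1 supplies the term $sL$. ∎

*Proof of Proposition 3.* Keep only the first $t$ columns of $Q$. Since $\mu\ge s$, we may assume that $t$ is large in terms of $\delta_0$.

For distinct $\omega_1,\dots,\omega_r$, let $R$ be $\prod_i(1+\operatorname{Re}\chi_{\omega_i})$ divided by its mean. All partial products have nonnegative Fourier coefficients. This gives $0\le R\le2^r$ and, on splitting off the $i$-th factor, $\hat R(\omega_i)\ge\frac12$.

Let $h=\sum_{l\le s}e_{k_l}$, with independent $k_l$ of law $R/\mu$. Then $\mathbb Eh=sR/\mu$ and $\mathbb E\|h\|^2\le s+s^22^r/\mu$. For a real unit vector $b$, the HiRIP gives $\|(\mathbb Eh)*Qb\|^2\le2\mathbb E\|h\|^2$. Hence
$$\sum_{i\le r}|q_{\omega_i}\cdot b|^2\le8(\mu/s+2^r). \tag{4}$$

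Taking $r=1$ yields $\|q_\omega\|^2\le48\mu/s$. The mean of $\|q_\omega\|^2$ is at least $(1-\delta_0)t$. So at least $(1-\delta_0)ts/96$ frequencies have $\|q_\omega\|^2\ge(1-\delta_0)t/2$.

A $\frac12$-net of the real unit sphere has at most $5^t\le\sqrt s$ points, and for each $\omega$ it contains a $b$ with $|q_\omega\cdot b|^2\ge\|q_\omega\|^2/8$. One $b$ thus serves $r=\lfloor\log_2t\rfloor$ of these frequencies. Now (4) gives $(1-\delta_0)rt/16\le8(\mu/s+t)$, which implies the claim. ∎

## 5 Proof of Theorem 2(i)

We show that the spectrum of a sparse filter has a short approximate description, and then take a union bound over descriptions. There are four steps: locating the large Fourier coefficients, locating the small ones, describing their values, and the union bound.

### 5.1 Preliminaries

Fix $0<\delta<1/100$ and a sufficiently small $c_0=c_0(\delta)\le\delta^4$. Put $\lambda=\log\mu$ and $\epsilon=c_0/\lambda$. We assume that $\mu$ is large in terms of $\delta$ and $c_0$, and $o(\cdot)$ refers to $\mu\to\infty$.

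Call $f:[\mu]\to\mathbb C$ *admissible* if $\|f\|\le1$ and $\check f$ has at most $\epsilon\mu$ nonzero entries. Then
$$\|f\|_\infty\le\sqrt\epsilon,\qquad\|\check f\|_{L^{4/3}}\le\epsilon^{1/4}. \tag{5}$$
The *mass* of a set $U$ of frequencies is $\|f1_U\|^2$.

The *levels* are the integers $j$ with $1/\mu\le2^{-j}<2\sqrt\epsilon$. There are at most $2\lambda$ of them, and $\sum_j4^{-j}\le6\epsilon$. Let
$$B_j=\{\omega:2^{-j-1}<|f(\omega)|\le2^{-j}\}.$$
Then $\sum_j4^{-j}|B_j|\le4$, and the mass outside all $B_j$ is at most $1/\mu$. A level, and the frequencies in it, are *heavy* if $2^{-j}>\lambda^{-10}$ and *light* otherwise. For the sets $U,X$ and functions $g,\tilde g$ below, a subscript $j$ or $\le j$ denotes restriction to $B_j$ or to $\bigcup_{i\le j}B_i$.

A *description* consists of one nonempty binary string $m_j$ for each level. A fixed decoder, depending only on $\mu,\delta,c_0$, computes an object at level $j$ from $(m_i)_{i\le j}$. The *cost* is $\sum_j4^{-j}|m_j|$. Descriptions can be concatenated level by level, with separators costing a constant factor. Spending $O(\lambda)$ bits on every level costs $O(c_0)$.

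**Proposition 8.** *Let $f=(f^1,f^2)$ have admissible components and $\|f\|=1$. There are disjointly supported functions $v_j:[\mu]\to\mathbb C^2$, with a description of cost at most $\delta$, such that on $\operatorname{supp}v_j$*
$$2^{-j-2}\le|v_j|\le2^{-j+1},\qquad|f-v_j|\le8\delta|v_j|.$$
*The mass of $f$ outside these supports is at most $9\delta$.*

We use the following published facts.

- **Chernoff's bound.** A sum $Y$ of independent Bernoulli variables satisfies $\mathbb P(Y\ge6\mathbb EY+u)\le2^{-u}$.
- **Rado–Horn** [16]. A finite family of vectors splits into $\Delta$ linearly independent subfamilies if every subfamily $Y$ satisfies $|Y|\le\Delta\dim\operatorname{span}Y$.
- **Concentration** [17, Theorem 6.7]. Let $Y$ be a real function of independent variables. Let $D_a$ be the largest change in $Y$ obtainable by altering the $a$-th variable. If always $\sum_aD_a^2\le V$, then $\mathbb P(|Y-\mathbb EY|>u)\le2e^{-u^2/(2V)}$.

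In Lemmas 9–11, $f$ is admissible. Given sets $\Lambda_j$, a frequency in $B_j$ is *covered* if it lies in $\Lambda_j$.

### 5.2 Locating the heavy frequencies

**Lemma 9.** *There are sets $\Lambda_j$ of size at most $\lambda^C$, with a description of cost $Cc_0\delta^{-4}+o(1)$, such that the uncovered heavy frequencies have mass at most $\delta$.*

*Proof.* There are $O(\log\lambda)$ heavy levels and at most $4\lambda^{20}$ heavy frequencies. Put
$$T(\varphi_1,\dots,\varphi_4)=\sum_{x_1+x_2=x_3+x_4}\ \prod_l\varphi_l(x_l),\qquad\text{so that}\qquad|T|\le\prod_l\|\check\varphi_l\|_{L^4}.$$
For a set $U$ of heavy frequencies, let $g=|f|1_U$ and $E(U)=T(g,g,g,g)\le4\lambda^{20}$. By (5), the mass of $U$ is
$$\langle(f1_U)^\vee,\check f\rangle\le(\epsilon E(U))^{1/4}.$$

We work in rounds. Let $U$ be the uncovered set, and suppose $E=E(U)>\delta^4/\epsilon\ge\lambda$. Put $\rho=\lambda^{-1/10}$. We will halve $E(U)$ at cost $C\lambda/E+C\rho\log\lambda$. There are $O(\log\lambda)$ rounds, and the terms $\lambda/E$ sum to $O(c_0\delta^{-4})$, so this proves the lemma.

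*Step 1: sampling.* Let $X$ contain each point of $U$ independently with probability $\rho$. Put $\tilde g=g1_X/\rho$ and $M_i=4^{-i}(|U_i|+\rho^{-2}\log\lambda)$, so that $\sum_iM_i\le5$. With probability $1-o(1)$:

(a) $\sum_i\|(\tilde g_i-g_i)^\vee\|_{L^4}\le1/\rho$.

(b) $|X_i|\le C\rho4^iM_i$ for all $i$.

(c) For all $i$ and $t$ and both signs, at most $C\rho^24^iM_i$ points $x\in X_i$ have $t\pm x\in X\setminus\{x\}$.

For (a), each summand has fourth moment $O(\rho^{-3})$, and Markov's inequality applies. Parts (b) and (c) follow from Chernoff's bound. In (c), only $O(\lambda^{40})$ values of $t$ matter, and the pairs $\{x,t\pm x\}$ split into three matchings. Fix such an $X$.

*Step 2: a subset of low rank.* In $\mathbb R^{X_{\le j}}$, let $\mathcal R$ be spanned by the vectors $e_{x_1}+e_{x_2}-e_{x_3}-e_{x_4}$ with $x_1+x_2=x_3+x_4$. For $Z\subseteq X_{\le j}$, let $\operatorname{rk}Z$ be the rank of $(e_x)_{x\in Z}$ modulo $\mathcal R$.

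Set $\Delta=\lceil c\rho E\rceil$, and let $Z_j$ maximize $|Z|-\Delta\operatorname{rk}Z$. Then $\operatorname{rk}Z_j\le|X_{\le j}|/\Delta$. We add $Z_j+Z_j-Z_j$ to $\Lambda_j$.

To describe $Z_j$, label the points of $X_{\le j}$ by $1,\dots,|X_{\le j}|$. Consider the linear functional that sends $e_x$ to the representative of $x$ in $\{0,\dots,\mu-1\}$. On each spanning vector of $\mathcal R$, its value is $0$ or $\pm\mu$. We record

- a basis of $\mathcal R$ among these vectors, by labels, together with the values of the functional;
- the labels of $Z_j$;
- the positions of $\operatorname{rk}Z_j$ points that span $Z_j$ modulo $\mathcal R$.

These data determine $Z_j$, and take $C\lambda\operatorname{rk}Z_j+C(|X_{\le j}|+1)\log\lambda$ bits. By (b), $\sum_j4^{-j}|X_{\le j}|\le C\rho$. This gives the stated cost.

*Step 3: isotropic position.* For $x\in X_{\le j}\setminus Z_j$, let $y_x$ be the image of $e_x$ modulo $\mathcal R+\operatorname{span}\{e_z:z\in Z_j\}$. By the maximality of $Z_j$ and Rado–Horn, these vectors split into $\Delta$ independent families. In any coordinates, minimize
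$$\sum_x\log(y_x^THy_x)-2\Delta\log\det H\qquad\text{over }0\prec H\preceq I.$$
For an independent family, Hadamard's inequality and eigenvalue interlacing bound $\prod y_x^THy_x$ below by a positive constant times $\det H$. So the objective tends to infinity as $\det H\to0$, and a minimizer exists.

Let $u_x=H^{1/2}y_x/\|H^{1/2}y_x\|$. Differentiating along $H^{1/2}(I-tzz^T)H^{1/2}$ at $t=0^+$ gives
$$\sum_x(u_x\cdot z)^2\le2\Delta\qquad\text{for every unit vector }z.$$
Call two distinct points *$j$-close* if $|u_x\cdot u_{x'}|\ge\frac13$. Each point is $j$-close to at most $18\Delta$ others.

Call a solution of $x_1+x_2=x_3+x_4$ in $X_{\le j}$ *$j$-exceptional* if $x_4\in X_j$ and some entry lies outside $Z_j$. If its entries are distinct, a signed sum of at most four nonzero vectors $H^{1/2}y_x$ vanishes. Pairing this sum with its longest term shows that two entries are $j$-close.

*Step 4: counting exceptional quadruples.* Give a tuple the product of its $g$-values as weight. Put $\bar M_j=\sum_{i\le j}2^{i-j}M_i$, so that $\sum_j\bar M_j\le10$. We count pairs by their entry of smaller level index.

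- By (b), the $j$-close pairs have total weight at most $C\rho\Delta$. Those meeting $X_j$ have weight at most $C\rho\Delta\bar M_j$.
- Once two entries of a quadruple are fixed, the other two have the form $x,t\pm x$. By (c), such pairs of distinct points in $X_{\le j}$ have weight at most $C\rho^2$. Those meeting $X_j$ have weight at most $C\rho^2\bar M_j$.

One of the two pairs contains $x_4$. So the $j$-exceptional quadruples with distinct entries have weight at most $C\rho^3\Delta\bar M_j$. All solutions with a repeated entry together have weight at most $6$, by Cauchy–Schwarz. Summing over $j$ and passing from $g$ to $\tilde g$, the exceptional quadruples have total $\tilde g$-weight at most
$$C\Delta/\rho+6\rho^{-4}\le E/16, \tag{6}$$
provided the constant in $\Delta$ is small enough.

*Step 5: returning to $U$.* Let $U'\subseteq U$ be the set that remains uncovered. With $z_j=\tilde g1_{Z_j}$, define the positive functional
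$$T_j(\varphi)=T(\tilde g_{\le j},\tilde g_{\le j},\tilde g_{\le j},\varphi)-T(z_j,z_j,z_j,\varphi).$$
Its second term vanishes at $\varphi=g_j1_{U'}$.

The norm $\|\check\varphi\|_{L^4}$ is monotone on nonnegative $\varphi$. By (a), each exchange of $g$ and $\tilde g$ below thus causes an error $O(E^{3/4}/\rho)=o(E/\log\lambda)$. Placing an entry of largest level index last, we get
$$\begin{aligned}E(U')&\le4\sum_jT(g_{\le j},g_{\le j},g_{\le j},g_j1_{U'})=4\sum_jT_j(g_j1_{U'})+o(E)\\&\le4\sum_jT_j(g_j)+o(E)=4\sum_jT_j(\tilde g_j)+o(E).\end{aligned}$$
The last sum involves only exceptional quadruples. By (6), $E(U')\le E/2$. ∎

### 5.3 Locating the light frequencies

**Lemma 10.** *There are sets $\Lambda_j$ of size at most $4^j\lambda^C$, with a description of cost $Cc_0\delta^{-8}+o(1)$, such that the uncovered light frequencies have mass at most $\delta$.*

*Proof.* We again work in rounds. Suppose that the uncovered light set $U$ has mass greater than $\delta$. For some $\theta\ge\lambda^{-3}$, we will cover further mass $c\theta^2$ at cost $(Cc_0\delta^{-8}+o(1))\theta^2$. The numbers $\theta^2$ then sum to $O(1)$, and there are $O(\lambda^6)$ rounds, so this suffices.

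*Step 1: a correlation between levels.* Put $g=f1_U$ and $S=\operatorname{supp}\check f$. Then $\delta<\langle\check g,\check f\rangle\le\|\check g1_S\|_{L^2}$. After multiplying $g$ by $\mathrm i$ if necessary, $u=\operatorname{Re}\check g$ has $\|u1_S\|_{L^2}^2\ge\delta^2/2$. Write $u_j=\operatorname{Re}\check g_j$, so that $\sum_j\|u_j\|_{L^2}^2\le1$.

Set $\tau^2=16\epsilon/\delta^2\in[\lambda^{-2},1]$ and
$$\Phi(y)=y^2/2-(1-\cos\tau y)/\tau^2.$$
This function is nonnegative and convex. The mean of $\Phi(u)$ is at least $\delta^2/4-2\epsilon/\tau^2=\delta^2/8$. By convexity,
$$\Phi(u)\le\sum_j\Phi'(u_{\le j})u_j=\int_0^1\sum_{i\le j}\Phi''(u_{<i}+tu_i)\,u_iu_j\,dt.$$
Since $\sum_{k\ge0}(k+1)^{-2}<2$, there are $t\in[0,1]$ and $0\le k\le2\lambda$ such that the functions $\phi_i=1-\cos(\tau(u_{<i}+tu_i))$ satisfy
$$\sum_i\langle\phi_iu_i,u_{i+k}\rangle\ge\theta:=\frac{\delta^2}{16(k+1)^2}. \tag{7}$$
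Note that $\|\hat\phi_i\|_\infty\le\|\phi_i\|_{L^1}\le\tau^2/2$.

*Step 2: replacing $\phi_i$ by a function with a short description.* Put $p=\tau^2$. Let the variables $\zeta_a$, $a\in U$, be independent, equal to $0$ with probability $1-p$ and to each of $(1\pm\mathrm i\sqrt{1-p})/p$ with probability $p/2$. Then
$$\mathbb E\zeta_a=1,\qquad\mathbb E(\zeta_a-1)^2=0,\qquad\mathbb E|\zeta_a-1|^2=2(1-p)/p.$$
For each $i$, let $w=g_{<i}+tg_i$ and $W=\operatorname{Re}(\zeta w)^\vee$, and define
$$\psi_i=1-e^{(1-p)\|w\|^2/2}\cos(\tau W).$$
Thus $|\psi_i|\le3$.

At every point, $\tau(W-\operatorname{Re}\check w)$ is a sum of independent centered variables. They have total variance $(1-p)\|w\|^2$ and modulus at most $3\lambda^{-9}$. By a third-order Taylor expansion, the characteristic function of this sum at $1$ is $e^{-(1-p)\|w\|^2/2}+O(\lambda^{-9})$. Hence
$$\|\mathbb E\psi_i-\phi_i\|_\infty\le C\lambda^{-9}. \tag{8}$$

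Let $\Sigma=\sin(\tau W)$. Altering $\zeta_a$ changes $\hat\psi_i(\omega)$ by at most
$$C\frac{|w(a)|}\tau\big(|\hat\Sigma(\omega-a)|+|\hat\Sigma(\omega+a)|\big)+C\frac{|w(a)|^2}{\tau^2}.$$
Since $\|w\|_\infty\le\lambda^{-10}$, Parseval's identity bounds the sum of the squares of these quantities by $C\lambda^{-16}$. By concentration and Chernoff's bound, except with probability $C\lambda2^{-\lambda}$, we have for all $i$
$$\|\hat\psi_i\|_\infty\le\tau^2,\qquad|\{a\in U_{\le i}:\zeta_a\ne0\}|\le6p|U_{\le i}|+\lambda. \tag{9}$$
The sum $\sum_i\langle\psi_iu_i,u_{i+k}\rangle$ has modulus at most $3$. By (7) and (8), we can fix an outcome satisfying (9) for which this sum is at least $\theta/2$.

For $\omega\in U_{i+k}$, put $\beta(\omega)=\widehat{\psi_iu_i}(\omega)$. Then $\sum|\beta||g|\ge\theta/2$ and $\sum|\beta|^2\le9$. By Cauchy–Schwarz, the set $D=\{|\beta|\ge\theta|g|/4\}$ has mass at least $\theta^2/144$.

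*Step 3: detecting $D$.* Let $X$ contain each point of $U$ independently with probability $\rho=\min\{1,2^k\tau^2/\theta\}\ge p$. Put
$$F_i=\psi_i\operatorname{Re}(g_i1_X/\rho)^\vee.$$
Let $j=i+k$ and $\omega\in D\cap U_j$. The coefficient $\hat F_i(\omega)$ is a sum of independent terms and has mean $\beta(\omega)$, where $|\beta(\omega)|\ge\theta2^{-j}/8$. If $\rho=1$, it is deterministic. Otherwise, (9) bounds each term by
$$\tau^22^{-i}/\rho=\theta2^{-j}\le8|\beta(\omega)|.$$
In both cases, expanding the fourth moment gives $\mathbb E|\hat F_i(\omega)|^4\le C(\mathbb E|\hat F_i(\omega)|^2)^2$. By the Paley–Zygmund inequality, $|\hat F_i(\omega)|\ge\theta2^{-j}/16$ with probability at least $c$.

We can therefore fix $X$ so that this inequality holds on a set of mass $c\theta^2$, and so that $|X_i|\le6\rho|U_i|+\lambda$ for all $i$.

*Step 4: the description.* At level $j=i+k$, record $k$, $\|w\|$, and the nonzero entries of $\zeta w$ and $g_i1_X$, using $O(\lambda)$ bits for each position and value. The decoder can then compute $F_i$ with uniform error at most $\mu^{-2}$. It adds to $\Lambda_j$ all frequencies at which the computed coefficient has modulus at least $\theta2^{-j}/32$.

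This covers the set found in Step 3. Since $\|F_i\|_{L^2}\le3/\rho$, at most $C4^j/(\rho\theta)^2\le4^j\lambda^C$ frequencies are added. The cost is at most
$$C\lambda4^{-k}\rho+C\lambda^{-18}\le C\lambda\tau^22^{-k}/\theta+C\lambda^{-18}\le(Cc_0\delta^{-8}+o(1))\theta^2,$$
because $2^{-k}(k+1)^6$ is bounded. ∎

### 5.4 Describing the values

**Lemma 11.** *Suppose that the decoder knows sets $\Lambda_j$ of size at most $4^j\lambda^C$. At additional cost $Cc_0+o(1)$, it can compute functions $\tilde f_j$ with $|\tilde f_j-f|\le\delta2^{-j}$ on $\Lambda_j$.*

*Proof.* Let $\Psi(\xi)=\frac12\|\xi\|_{L^4}^2$. Differentiating twice gives
$$\Psi(\xi+y)\le\Psi(\xi)+\operatorname{Re}\langle\nabla\Psi(\xi),y\rangle+\tfrac32\|y\|_{L^4}^2.$$
By (5), the potential $\Psi(\xi)-\operatorname{Re}\langle\check f,\xi\rangle$ is at least $-\sqrt\epsilon/2$.

Start at $\xi=0$ and process the levels in increasing order. Suppose that $|\widehat{\nabla\Psi(\xi)}(\omega)-f(\omega)|>\delta2^{-j}$ for some $\omega\in\Lambda_j$. Adding $\frac16\delta2^{-j}\mathrm i^l\chi_\omega$ to $\xi$, for a suitable $l\in\{0,1,2,3\}$, lowers the potential by at least $\delta^24^{-j}/24$. Repeat until no such $\omega$ remains, and put $\tilde f_j=\widehat{\nabla\Psi(\xi)}$. The numbers $n_j$ of updates satisfy
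$$\sum_j4^{-j}n_j\le12\sqrt\epsilon/\delta^2.$$
It suffices to record $n_j$ and the multiset of pairs $(\omega,l)$. This takes
$$O(\lambda)+\log_2\binom{4|\Lambda_j|+n_j}{n_j}\le C\lambda+C(n_j+4^j\lambda^{-2})\log\lambda$$
bits. Multiplying by $4^{-j}$ and summing gives $Cc_0+o(1)$. ∎

*Proof of Proposition 8.* Apply Lemmas 9 and 10 to both components, and let $\Lambda_j$ be the union of the resulting sets. Lemma 11, applied to both components, gives $\tilde f_j$ with $|\tilde f_j-f|\le2\delta2^{-j}$ on $\Lambda_j$. Let $v_j$ be the restriction of $\tilde f_j$ to those points of $\Lambda_j$ that were not used earlier and satisfy $2^{-j-2}\le|\tilde f_j|\le2^{-j+1}$.

A frequency is used whenever it is covered for the larger of its two components. So the unused mass is at most $4(2\delta+1/\mu)\le9\delta$. The total cost is $Cc_0\delta^{-8}+o(1)$, which is at most $\delta$ for small $c_0$. ∎

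### 5.5 Conclusion

*Proof of Theorem 2(i).* Let $\Gamma=[\mu]$ if $\mathbb K=\mathbb C$, and $\Gamma=\{0<\omega<\mu/2\}$ if $\mathbb K=\mathbb R$. The vectors $q_\omega$, $\omega\in\Gamma$, are independent standard complex Gaussians. We take $\delta$ to be a small absolute constant. If the constant in the theorem is large enough, then $\mu$ is large, $sL/\mu\le\delta$ and $2s\le\epsilon\mu$.

Let $\mathcal G$ be the set of $n\times2$ matrices with at most $2\sigma$ nonzero rows and Frobenius norm at most $\sqrt2$. For $v:[\mu]\to\mathbb C^2$ and $G\in\mathcal G$, define
$$Y_v(G)=\sum_{\omega\in\Gamma}|v(\omega)|\Big(|q_\omega\cdot Gv(\omega)|-8\delta|v(\omega)|\,|G^Tq_\omega|\Big).$$
Replacing $G$ by $G'$ changes a summand by at most $2|v(\omega)|^2|(G-G')^Tq_\omega|$. The centered process therefore has increments of subgaussian norm at most $C\|v\|_\infty\|v\|\|G-G'\|_F$, and it vanishes at $G=0$.

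The entropy integral of $\mathcal G$ is $O(\sqrt L)$. The tail form of Dudley's inequality [18, Theorem 8.1.6] thus gives, with probability at least $1-2e^{-u}$,
$$\sup_{G\in\mathcal G}|Y_v(G)-\mathbb EY_v(G)|\le C\|v\|_\infty\|v\|\sqrt{L+u}. \tag{10}$$
At most $4^\ell$ functions can be decoded from strings of total length $\ell$. With probability at least $1-3e^{-\delta\mu/s}$, (10) therefore holds for all of them and all $\ell\geq1$, with $u=2\ell+\delta\mu/s$. We work on this event.

A nonzero difference of bisparse tensors can be written as $w=h_1\otimes b_1+h_2\otimes b_2$. Here $h_1,h_2$ are $2s$-sparse, and $G=(b_1,b_2)\in\mathcal G$ has orthonormal columns. Scale $w$ so that $f=(\hat h_1,\hat h_2)$ has norm one. Then $|f|^2\le2s/\mu$ everywhere.

Take $v_j$ from Proposition 8, and put $v=\sum_jv_j$, so that $\|v\|\le(1-8\delta)^{-1}$. By (3) and Cauchy–Schwarz,
$$\|v\|\frac{\|\mathcal Cw\|}{\|w\|}\ge\sum_{\omega\in\Gamma}|v(\omega)||q_\omega\cdot Gf(\omega)|\ge\sum_jY_{v_j}(G). \tag{11}$$

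The mass of $f$ on $\Gamma$ is at least $\frac12-2s/\mu$; in the real case this follows from $|f(-\omega)|=|f(\omega)|$. For fixed $v_j$ and $G$, the expectations in (10) hence satisfy
$$\sum_j\mathbb EY_{v_j}(G)\ge\Big(\frac{\sqrt\pi}2-8\sqrt2\,\delta\Big)\sum_{\omega\in\Gamma}|v(\omega)|^2\ge\frac{\sqrt\pi}4-C\delta.$$

Let $\ell_j$ be the total length of the strings up to level $j$. Then $\sum_j4^{-j}\ell_j\le\frac43\delta$. Also, $v_j\ne0$ forces $4^{-j}\le Cs/\mu$. By Cauchy–Schwarz, the errors in (10) sum to at most
$$C\|v\|\Big(\sum_{j:\,v_j\ne0}4^{-j}(L+2\ell_j+\delta\mu/s)\Big)^{1/2}\le C\sqrt\delta.$$
Since $\sqrt\pi/4>2/5$, (11) gives $\|\mathcal Cw\|\ge\frac25\|w\|$ when $\delta$ is small enough.

Finally, $\mu\ge CL$. The usual norm bound for Gaussian matrices and a union bound over supports give $\|Qb\|\le2\|b\|$ for all $\sigma$-sparse $b$, with probability at least $1-2e^{-c\mu}$. On both events, $\kappa(Q)\le5$. ∎
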